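# A Sharp Noise Threshold for Network Greedy Pursuit with Incoherent Measurements over Polynomial-Size Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network greedy pursuit (NGP) learns a sparse signal over a doubly stochastic network, but its original error bound is the same with or without communication. We determine how much the network can add. We assume sparsity $s=N^{o(1)}$ in dimension $N$, independent Gaussian noise, and unit-norm columns of sufficiently small cumulative coherence. The smallest non-zero amplitude is $\mu\tau$ and none exceeds $\tau=\sigma\sqrt{2\ln N}$, the level that an isolated node needs. Over networks of polynomial size and fixed degree $d\ge5$, the threshold for support recovery is exactly $\mu=1/\lfloor(d-1)/2\rfloor$. Below it, NGP fails for every topology, all weights and any number of iterations. Above it, each node of an explicit network succeeds with high probability. This network has the optimal size exponent and needs $O(\log N)$ information exchanges, which is the optimal order.**

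## I. Introduction

Zaki, Venkitaraman, Chatterjee and Rasmussen [1] introduced NGP so that nodes could learn better by exchanging sparse estimates. Under the restricted isometry property (RIP) with $\delta_{3s}<0.362$, they bound the error at each node by a constant times the largest noise norm. The constant does not depend on the network, and the bound also holds for isolated nodes. This leaves open how much more noise NGP can tolerate through cooperation.

We answer this question for incoherent matrices and Gaussian noise, in the model of Section I-B. Let $d\ge5$ and $g=\lfloor(d-1)/2\rfloor$. Our contributions are the following:

1) No network of degree $d$ and polynomial size lowers the required amplitude by a factor greater than $g$. For odd $d$, this holds on average over the nodes at every network size.
2) An explicit doubly stochastic network attains every factor below $g$. Hence the best gain in signal-to-noise ratio is $g^2$.
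3) The size exponent of this network and the order of its number of exchanges cannot be improved. Large random regular networks give no gain.

### A. Relation to Prior Work

The journal version [2] of [1] and the analyses of distributed hard thresholding in [3], [4] give sufficient conditions based on the RIP. A single node with an incoherent matrix recovers the support at amplitudes slightly above $\tau$ [5].

The closest results are those of Amiraz, Krauthgamer and Nadler [6], [7], who recover the support below this level using short messages. For small coherence, their distributed orthogonal matching pursuit [7] works with about $sN^{(1-\mu)^2}$ machines, even for small $\mu$. The exponent $(1-\mu)^2$, and the use of rare machines with favourable noise, are already present there. Their schemes rely on a fusion center linked to every machine. We show that under bounded degree, NGP has a positive amplitude threshold, and we find its value.

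Our proofs compare NGP with bootstrap percolation. Counting links to limit a contagion is standard [8], [9], and it gives our lower bound for odd $d$. For even $d$ it gives the wrong constant, and the answer depends on a competition between rare helpful and rare harmful noise values. We analyze this competition on arbitrary graphs. We borrow the cluster-merging idea of Aizenman and Lebowitz [10] and the important cuts of Marx [11], [12]. Random obstacles to bootstrap percolation on the square lattice were studied in [13].

### B. System Model, notations and preliminaries

Node $l\in\{1,\dots,L\}$ observes
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l,\qquad \mathbf A_l\in\mathbb R^{M_l\times N}.$$
The noise vectors are independent centered Gaussians with covariance $\sigma^2\mathbf I$. The matrices are deterministic, with unit-norm columns $\mathbf a_{l,j}$. Their cumulative coherence [14] is
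$$\nu=\max_{l,j}\ \max_{|\mathcal U|\le2s,\ j\notin\mathcal U}\ \sum_{j'\in\mathcal U}|\mathbf a_{l,j}^t\mathbf a_{l,j'}|.$$
We require $\nu$ to be below a small constant. This is stronger than the RIP condition of [1]. It holds if $\sqrt s\,\delta_{3s}$ is small, and it can be met with $O(s^2\log N)$ rows.

The support $\mathcal T$ of $\mathbf x$ has known size $s=N^{o(1)}$. Indices in $\mathcal T$ are *true*, and the others are *false*. For $0<\mu<1$, the signal has *level* $\mu$ if
$$\min_{j\in\mathcal T}|x_j|=\mu\tau,\qquad \max_j|x_j|\le\tau,\qquad \tau=\sigma\sqrt{2\ln N}.$$

The network matrix $\mathbf H=\{h_{l,r}\}$ is non-negative with unit row sums. It is doubly stochastic if its column sums are also one. Put $\mathcal N_l=\{r:h_{l,r}>0\}$ and $h_l=\max_rh_{l,r}$. Distinct nodes $l,r$ are *linked*, or neighbors, if $h_{l,r}+h_{r,l}>0$. The network has *degree* $d$ if each node has at most $d$ neighbors. Self-weights are unrestricted. A *boundary link* of a set of nodes has exactly one end in the set.

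Each theorem and corollary is to be read as follows. There are $\nu_0,c>0$, depending only on its fixed parameters, such that the claim holds for all large $N$, all matrices with $\nu\le\nu_0$, and all signals of level $\mu$.

Section II states and proves the threshold. Section III discusses network size, information exchange and random topologies, and Section IV concludes.

## II. Noise Threshold - NGP

We recall the algorithm of [1]. Here $\texttt{supp}(\mathbf v,s)$ selects $s$ entries of largest magnitude, with ties broken by any rule.

**Algorithm 1** NGP at node $l$

Start with $\hat{\mathcal T}_{l,0}=\emptyset$ and $\hat{\mathbf x}_{l,0}=\mathbf 0$. For $k=1,2,\dots$:

1. $\grave{\mathcal T}_{l,k}\leftarrow\texttt{supp}(\mathbf A_l^t(\mathbf y_l-\mathbf A_l\hat{\mathbf x}_{l,k-1}),s)$
2. $\tilde{\mathcal T}_{l,k}\leftarrow\grave{\mathcal T}_{l,k}\cup\hat{\mathcal T}_{l,k-1}$
3. $\tilde{\mathbf x}_{l,k}\leftarrow$ least-squares fit of $\mathbf y_l$ supported on $\tilde{\mathcal T}_{l,k}$
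4. $\check{\mathbf x}_{l,k}\leftarrow\sum_rh_{l,r}\tilde{\mathbf x}_{r,k}$
5. $\hat{\mathcal T}_{l,k}\leftarrow\texttt{supp}(\check{\mathbf x}_{l,k},s)$
6. $\hat{\mathbf x}_{l,k}\leftarrow$ least-squares fit of $\mathbf y_l$ supported on $\hat{\mathcal T}_{l,k}$

We say that the node *nominates* $\grave{\mathcal T}_{l,k}$, *sends* $\tilde{\mathcal T}_{l,k}$ and *keeps* $\hat{\mathcal T}_{l,k}$. The *score* of index $j$ is $|(\check{\mathbf x}_{l,k})_j|$.

**Main result:** Fix $d\ge5$ and let $g=\lfloor(d-1)/2\rfloor$.

**Theorem 1:** Fix $\mu<1/g$, and let $i$ be an index with $|x_i|=\mu\tau$. On any network of degree $d$, let $p_l$ be the probability that node $l$ keeps $i$ in at least one iteration.

(a) For every fixed $B$, if $L\le N^B$, then $p_l\le N^{-c}$ for all $l$.

(b) If $\mu<1/\lfloor d/2\rfloor$, which is automatic for odd $d$, then $\frac1L\sum_lp_l\le N^{-c}$ for every $L$.

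**Theorem 2:** Fix $1/g<\mu<1$ and $\alpha>(1-\mu)^2$. There is an explicit connected, symmetric, doubly stochastic network of degree $d$, with $L\le2N^\alpha$, such that each node $l$ satisfies
$$\Pr\{\hat{\mathcal T}_{l,k}=\mathcal T\text{ for all }k\ge d\log_2L\}\ge1-N^{-c}.$$

*Remark:* For $d=5$, the degree simulated in [1], the best asymptotic gain is $g^2=4$, or 6 dB. At polynomial size, a sixth link adds nothing, while a seventh raises the gain to 9.5 dB.

### A. Local behavior of NGP

Rescale so that $\tau=1$, and flip column signs so that $\mathbf x\ge\mathbf 0$. A centered Gaussian $\xi$ of variance $\sigma^2=1/(2\ln N)$ satisfies, for fixed $0\le t<t'$,
$$\Pr\{|\xi|\ge t\}\le N^{-t^2},\qquad \Pr\{t\le\xi\le t'\}\ge N^{-t^2-o(1)}.\tag{1}$$
The first bound also holds for smaller variances.

For any fixed choice of sent sets, each entry of $\check{\mathbf x}_{l,k}$ on their union over $\mathcal N_l$ is a non-degenerate Gaussian. There are finitely many choices, so almost surely
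$$\hat{\mathcal T}_{l,k}\subseteq\bigcup_{r\in\mathcal N_l}\tilde{\mathcal T}_{r,k}\quad\text{for all }l,k.\tag{2}$$

Each proof below chooses a small constant $0<\gamma<\min\{\mu,1-\mu\}/4$. Set
$$\eta=\frac{\gamma}{4d},\qquad \epsilon=\frac{\eta^2}{7},\qquad R=\lceil2/\eta^2\rceil.$$
Then
$$4\epsilon+d(\eta+\epsilon)\le\gamma,\qquad \eta+\epsilon\le\frac{1-\gamma}{d+1}.\tag{3}$$
We take $\nu_0\le\epsilon/10$ sufficiently small in terms of $\epsilon$. Let $\mathcal B_l$ be the set of nodes within distance $R$ of $l$. Its size is at most the constant $(d+1)^R$.

Fix a true index $i$, and define $\mathbf z_r\in\mathbb R^N$ by
$$z_{r,i}=x_i+\mathbf a_{r,i}^t\mathbf e_r,\qquad z_{r,j}=x_j+\mathbf b_{r,j}^t\mathbf e_r\quad(j\ne i),$$
where $\mathbf b_{r,j}=\mathbf a_{r,j}-(\mathbf a_{r,j}^t\mathbf a_{r,i})\mathbf a_{r,i}$. The variables $z_{r,i}$ are independent of each other and of the family $\{z_{r,j}:j\ne i\}$.

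Call node $r$ *tame* if $|z_{r,j}|\le3$ for all $j\ne i$, and at least $2s$ false indices have $|z_{r,j}|\ge1-\epsilon$. Call node $l$ *regular* if the following hold.

- **(P1)** Every $r\in\mathcal B_l$ is tame, has $|z_{r,j}|\le1+\epsilon$ for false $j$, and has $z_{r,j}\ge0$ for true $j\ne i$.
- **(P2)** No false $j$ has $|z_{r,j}|\ge1-3\epsilon$ and $|z_{r',j}|\ge\eta$ at distinct $r,r'\in\mathcal B_l$.
- **(P3)** No false $j$ has $|z_{r,j}|\ge\eta$ at $R$ distinct nodes of $\mathcal B_l$.

These properties are independent of the variables $z_{r,i}$.

**Lemma 1:** A node is tame with probability at least $1-N^{-2}$. It is regular with probability at least $1-N^{-c_0}$, for a constant $c_0>0$.

*Proof:* By (1), the bound $|z_{r,j}|\le3$ fails for some $j\ne i$ with probability at most $N^{-3}$.

Take $2s$ disjoint groups of $N^{1-o(1)}$ false indices. The variables $z_{r,j}/\|\mathbf b_{r,j}\|$ in a group have variance $\sigma^2$ and correlations at most $2\nu$. Slepian's inequality [15] states that increasing the correlations of a centered Gaussian vector, at fixed variances, stochastically decreases its maximum. The group maximum therefore dominates
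$$\sqrt{2\nu}\,\xi_0+\sqrt{1-2\nu}\,\max_j\xi_j,$$
where the $\xi$'s are independent with variance $\sigma^2$. By (1), $\xi_0\ge-2$ and $\max_j\xi_j\ge1-\epsilon/2$, except with probability $2N^{-4}$. Also $\|\mathbf b_{r,j}\|\ge1-\nu$. For small $\nu_0$, each group thus contains a $z_{r,j}\ge1-\epsilon$, except with that probability. This proves the first claim.

Union bounds show that (P1), (P2) and (P3) fail with probabilities
$$O(N^{-2\epsilon}+sN^{-\mu^2}),\qquad O(N^{1-(1-3\epsilon)^2-\eta^2})=O(N^{-\epsilon}),\qquad O(N^{1-R\eta^2})=O(N^{-1}).\ \blacksquare$$

**Lemma 2:** Let $r$ be tame and $|z_{r,i}|\le3$. In every iteration:

(a) each sent value $(\tilde{\mathbf x}_{r,k})_j$ is within $\epsilon$ of $z_{r,j}$;

(b) for $j\notin\hat{\mathcal T}_{r,k-1}$, the correlation in step 1 is within $\epsilon$ of $z_{r,j}$;

(c) each nominated index has $|z_{r,j}|\ge1-3\epsilon$.

*Proof:* Put $\mathbf v=\mathbf A_r^t\mathbf y_r$ and $\mathbf G=\mathbf A_r^t\mathbf A_r$. Since $\|\mathbf x\|_\infty\le1$ and $|\mathbf a_{r,i}^t\mathbf e_r|\le4$, we have $\|\mathbf v-\mathbf z_r\|_\infty\le5\nu$.

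Let $\mathbf w$ be the least-squares fit on a set $\mathcal U$ with $|\mathcal U|\le2s$. The normal equations give $\|\mathbf w\|_\infty\le\|\mathbf v\|_\infty/(1-\nu)\le5$. The quantity
$$v_j-\sum_{j'\in\mathcal U\setminus\{j\}}G_{j,j'}w_{j'}$$
equals $w_j$ on $\mathcal U$, and equals the residual correlation outside $\mathcal U$. It is within $10\nu\le\epsilon$ of $z_{r,j}$, which proves (a) and (b).

By tameness, at least $s$ indices outside $\hat{\mathcal T}_{r,k-1}$ have correlations of magnitude at least $1-2\epsilon$. The correlations inside that set vanish. Now (c) follows from (b). ∎

**Lemma 3:** Let $l$ be regular, and let $0\le z_{r,i}\le3$ for all $r\in\mathcal B_l$. In every iteration:

(a) each index kept by $l$ has score at least $(1-\gamma)h_l$;

(b) each false index has score at most $(1+\gamma)h_l$, so $l$ keeps $i$ whenever its score exceeds this value.

*Proof:* We prove (a) for every node $u$ within distance $R-1$ of $l$. Choose $r$ with $h_{u,r}=h_u$. Each of the $s$ indices $j$ nominated by $r$ is sent with magnitude at least $1-4\epsilon$. If $j$ is false, the other values received for it have magnitude at most $\eta+\epsilon$, by (P2). If $j$ is true, the value from $r$ is positive and the others are at least $-\epsilon$. By (3), all $s$ indices have score at least $(1-\gamma)h_u$. This proves (a).

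For (b), suppose that a false $j$ has score at least $(1-\gamma)h_l$. We trace it backwards in time. By (3), some $r_1\in\mathcal N_l$ sent it with magnitude at least $\eta+\epsilon$, so $|z_{r_1,j}|\ge\eta$. Either $r_1$ nominated $j$, or it kept $j$ in the previous iteration. In the second case, apply (a) at $r_1$ and repeat to obtain $r_2,r_3,\dots$.

By (P3), these nodes take at most $R-1$ distinct values. Inductively they all stay within distance $R-1$ of $l$, so each use of (a) is valid. Nothing is kept at time zero, so the trace ends at a node of $\mathcal B_l$ that nominated $j$.

By Lemma 2(c) and (P2), every other node of $\mathcal B_l$ has $|z_{r,j}|<\eta$. The score is therefore at most $(1+2\epsilon+d(\eta+\epsilon))h_l\le(1+\gamma)h_l$. The last assertion holds because there are only $s$ true indices. ∎

### B. Proof of Theorem 1

Let $x_i=\mu$. A node is *informed* if it ever sends $i$. Every node that keeps $i$ is informed. Order the informed nodes by the first iteration in which they send $i$, breaking ties by label.

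Call $r$ a *source* if it is not tame or if $|z_{r,i}|\ge1-3\epsilon$. By Lemma 2, only sources can nominate $i$. For any fixed $\beta<(1-\mu)^2$ and small enough $\gamma$,
$$\Pr\{r\text{ is a source}\}\le N^{-2}+N^{-(1-\mu-3\epsilon)^2}\le N^{-\beta}.\tag{4}$$
These events are independent across nodes. By (2), an informed node that is not a source has an earlier informed neighbor.

Call $l$ *ordinary* if it is regular and $0\le z_{r,i}\le\mu+\epsilon$ throughout $\mathcal B_l$. Otherwise call it *exceptional*. By Lemma 1 and (1), a node is exceptional with probability at most $N^{-c_1}$, for a constant $c_1>0$. An ordinary node is not a source. If it is informed, Lemmas 2 and 3, applied when it first keeps $i$, give
$$\sum_{r\text{ an earlier neighbor of }l}(z_{r,i}+\epsilon)\ge1-\gamma.\tag{5}$$

**Part (b).** Let $n=\lfloor d/2\rfloor$, and choose $\gamma$ so that $n(\mu+2\epsilon)<1-\gamma$. Let $\mathcal I$ and $\mathcal E$ be the sets of informed and exceptional nodes. By (5), each node of $\mathcal I\setminus\mathcal E$ has at least $n+1$ earlier neighbors. Counting the links inside $\mathcal I$ gives
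$$(n+1)(|\mathcal I|-|\mathcal E|)\le\tfrac d2|\mathcal I|\le(n+\tfrac12)|\mathcal I|.$$
Hence $|\mathcal I|\le(d+2)|\mathcal E|$. Taking expectations proves (b).

**Part (a).** We show that unfavourable noise stops the index before it has reached enough nodes to make up for the rarity of sources. We then show that exceptional nodes cannot repeatedly restart it.

*Step 1: Weak nodes.* Put $m=g+1\ge3$, so that $d\le2m$. We have $\mu<1/(m-1)<1/\sqrt m$, which implies $\sqrt m(\mu-1/m)<1-\mu$. We can therefore fix
$$m\max\{\mu-1/m,0\}^2<\beta_0<\beta<(1-\mu)^2.$$
Let $\omega=\min\{\mu,(1-2\gamma)/m\}$. Choose $\gamma$ so small that (4) holds, $g(\mu+2\epsilon)<1-\gamma$, and $m(\mu-\omega)^2<\beta_0$.

Call $r$ *weak* if $0\le z_{r,i}\le\omega$. Nodes are weak independently, with probability between $N^{-(\mu-\omega)^2-o(1)}$ and $1/2$.

For a set $\mathcal X$ of nodes, define its *closure* $\langle\mathcal X\rangle$ by applying the following rule for as long as possible:

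> Add a node if it has more than $m$ neighbors in the current set, or exactly $m$ that are not all weak.

The rule is monotone, so the order of additions does not affect the closure. Since $m(\omega+\epsilon)<1-\gamma$, inequality (5) shows that every ordinary informed node satisfies the rule with respect to its earlier neighbors.

Because $d\le2m$, an addition never increases the number of boundary links. An addition with more than $m$ neighbors decreases it by at least two. In particular,
$$\langle\mathcal X\rangle\text{ has at most }d|\mathcal X|\text{ boundary links}.\tag{6}$$

*Step 2: Small sets have small closures.* Put $V=N^{\beta_0}$.

**Lemma 4:** For each fixed $K$, with probability at least $1-1/N$, every set with $|\mathcal X|\le2K$ has $|\langle\mathcal X\rangle|\le V$.

*Proof:* Build the closure by always adding the eligible node of smallest label. Let $\mathcal Y$ consist of the nodes that, at some stage, are outside the current set and have exactly $m$ neighbors in it, all weak. Each such node is either added later with more than $m$ neighbors, or carries $m$ boundary links at the end. Hence $2|\mathcal Y|\le d|\mathcal X|$.

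The pair $(\mathcal X,\mathcal Y)$ determines the run without reference to the noise. Indeed, a node is eligible exactly when it has more than $m$ neighbors in the current set, or has $m$ and lies outside $\mathcal Y$. Since $L\le N^B$, there are only $N^{O(1)}$ pairs.

Fix a pair whose run reaches more than $V$ nodes. At least $V-O(1)$ of its additions use exactly $m$ neighbors. Each of these $m$-sets meets at most $md$ of them, so we can select $\Omega(V)$ disjoint ones. If this is the actual run, none of the selected sets consists only of weak nodes. That event has probability at most
$$\exp\big(-N^{\beta_0-m(\mu-\omega)^2-o(1)}\big).$$
A union bound over the pairs finishes the proof. ∎

*Step 3: Sets with few boundary links stay in a small region.* We use the bound on important cuts [11], [12, Sec. 8.2] in the following form. Given a node $l$ and a set of marked nodes not containing $l$, consider the connected sets that contain $l$, avoid the marks, and have at most $\kappa$ boundary links. At most $4^\kappa$ of them are maximal under inclusion.

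**Lemma 5:** Fix $\kappa$. The union of all connected sets that contain $l$, have at most $n$ nodes, and have at most $\kappa$ boundary links has size $O(n\ln(dL))$.

*Proof:* Mark each node other than $l$ independently with probability $1/(2n)$. Let $\mathcal U$ be the union of the maximal sets just described. Every node of the union in the lemma belongs to $\mathcal U$ with probability at least $1/2$.

A connected set containing $l$ is determined by its boundary links. So at most $(dL)^\kappa$ such sets have $\kappa$ or fewer boundary links. Put $Z=2n(\kappa+1)\ln(dL)$. A set of more than $Z+1$ nodes avoids the marks with probability at most $(dL)^{-\kappa-1}$. Thus $|\mathcal U|\le4^\kappa(Z+1)$, except with probability $1/L$. The expected size of $\mathcal U$ is at most $4^\kappa(Z+1)+1$, which proves the lemma. ∎

Let $K_0=\lceil2(B+1)/(\beta-\beta_0)\rceil$, and let $K>K_0$ be a constant to be chosen in Step 5. Let $\mathcal R_l$ be the union in Lemma 5 for $n=2V$ and $\kappa=2Kd^2$. It does not depend on the noise. By (4), for large $N$,
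$$\Pr\{\mathcal R_l\text{ contains a source}\}\le|\mathcal R_l|N^{-\beta}\le N^{-(\beta-\beta_0)/2}.\tag{7}$$
By independence, some $\mathcal R_l$ contains $K_0$ sources with probability at most $LN^{-K_0(\beta-\beta_0)/2}\le1/N$.

Let $\mathcal G$ be the event that no $\mathcal R_l$ contains $K_0$ sources and that the conclusion of Lemma 4 holds. Then $\Pr(\mathcal G)\ge1-2/N$.

*Step 4: Clusters.* Start with one *cluster* $\{r\}$ for each source $r$. Repeat the following operations until neither applies.

1. Merge two clusters whose closures are within distance two of each other.
2. If no merger is possible, add to a cluster an exceptional node that lies outside its closure and is linked to that closure.

The clusters remain disjoint, and the process terminates.

The final closures contain every informed node, by induction along the order of these nodes. Sources are contained from the start. Any other informed node has earlier neighbors, and they all lie in one closure, since no merger is possible. If the node is ordinary, the closure rule includes it. If it is exceptional, it is included because operation 2 no longer applies.

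For a cluster $\mathcal X$, let $\mathcal W(\mathcal X)$ consist of $\langle\mathcal X\rangle$ and all its neighbors. This set is connected, by induction over the operations. Suppose that $\mathcal G$ holds and $|\mathcal X|\le2K$. By (6), $\mathcal W(\mathcal X)$ has at most $V+2Kd\le2V$ nodes and at most $2Kd^2$ boundary links. Therefore
$$\mathcal W(\mathcal X)\subseteq\mathcal R_l\quad\text{for every }l\in\mathcal W(\mathcal X).\tag{8}$$
In particular, $\mathcal X$ has fewer than $K_0$ sources.

*Step 5: No cluster becomes large.* An operation at most doubles the largest cluster size. If size $K$ is ever reached, then some cluster has size in $[K,2K)$. On $\mathcal G$, this cluster has fewer than $K_0$ sources, so more than $K-K_0$ of its nodes were added as exceptional nodes.

Condition on the set of weak nodes. This fixes the closure operator. A cluster of the above kind is specified by its sources and by fewer than $2K$ operations. By (6), each operation has a bounded number of choices. Its set of added nodes thus belongs to a fixed family of $O(L^{K_0})$ sets.

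Under this conditioning the noise vectors remain independent, and the probability of regularity is unchanged. The event $z_{r,i}\notin[0,\mu+\epsilon]$ is impossible at a weak node, and its probability at most doubles at any other node. After decreasing $c_1$, each node is therefore still exceptional with probability at most $N^{-c_1}$.

Any $K-K_0$ nodes include at least $(K-K_0)/(d+1)^{2R}$ whose balls $\mathcal B_l$ are disjoint. These nodes are exceptional independently. Hence the probability that $\mathcal G$ holds and some cluster reaches size $K$ is
$$O\big(N^{BK_0-c_1(K-K_0)/(d+1)^{2R}}\big).$$
The constants $K_0,c_1,R$ do not depend on $K$. We choose $K$ so that the exponent is at most $-2$.

Except with probability $3/N$, the event $\mathcal G$ holds and all final clusters have fewer than $K$ nodes. Every cluster contains a source. By (8), node $l$ can then be informed only if $\mathcal R_l$ contains a source. From (7),
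$$p_l\le3/N+N^{-(\beta-\beta_0)/2}.\qquad\blacksquare$$

### C. Proof of Theorem 2

*The network.* A *cell* is a row of $2g$ blocks of $g$ nodes each. Every node is linked to all nodes of the adjacent blocks.

Choose $q$ so that $L=6g^22^q$ lies in $[N^\alpha,2N^\alpha)$. Take one cell for each $(v,b)\in\mathbb Z_{2^q}\times\mathbb Z_3$. As in a de Bruijn graph, draw the arcs
$$(v,b)\to(2v,b+1),\qquad (v,b)\to(2v+1,b+1).$$
Each cell has two incoming and two outgoing arcs. There are no loops, parallel arcs or opposite arcs. A walk of any length at least $q$ can end at any first coordinate, so each cell reaches every other within $q+2$ arcs.

In each cell, assign one end block to each incoming arc. Also split the cell into two halves of $g^2$ nodes, and assign one half to each outgoing arc. For each arc, divide its half into $g$ groups of $g$ nodes. Link the $j$th group to the $j$th node of the arc's end block.

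Every node gets one link from an outgoing arc. A node of an interior block has $2g$ further links inside its cell. A node of an end block has $g$ inside its cell and $g$ from an incoming arc. Thus every node has $2g+1\le d$ neighbors. Give every link the weight $h=1/(2g+1)$ in both directions. Then $\mathbf H$ is symmetric and doubly stochastic.

*Discovery.* Choose $\gamma$ so that
$$g(\mu-2\epsilon)>1+\gamma,\qquad (1+2\gamma-\mu)^2<\alpha.$$
Fix a true index $i$ and a node $l$. Call $r$ *strong* if $1+2\gamma\le z_{r,i}\le3$. By (1), this has probability between $N^{-(1+2\gamma-\mu)^2-o(1)}$ and $1/2$. A strong node therefore exists, except with probability $\exp(-N^{\Omega(1)})$.

Condition on the label $r_0$ of the first strong node. Fix a directed path of at most $q+3$ cells from the cell of $r_0$ to that of $l$. These cells contain $O(\log N)$ nodes. The conditioning does not affect regularity. For $r\ne r_0$, it at most doubles the probability of $|z_{r,i}-x_i|>\epsilon$.

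Hence, except with probability $O(\log N)(N^{-c_0}+N^{-\epsilon^2})$, every node $u$ in these cells is regular and has $|z_{r,i}-x_i|\le\epsilon$ for all $r\in\mathcal B_u\setminus\{r_0\}$. Assume this event. Lemma 3 then applies at every such $u$, and all values it receives for $i$ are non-negative.

Whenever $r_0$ has not kept $i$, the correlation of $i$ in step 1 is at least $1+2\gamma-\epsilon$. Every false correlation has magnitude at most $1+2\epsilon$. Thus $r_0$ sends $i$ in every iteration.

*Propagation.* Each neighbor of $r_0$ in its cell gives $i$ a score of at least $(1+2\gamma-\epsilon)h>(1+\gamma)h$. These neighbors include a whole block, which therefore keeps $i$ from iteration 1 onwards.

Suppose a node on the path of cells has $g$ neighbors that keep $i$ from iteration $k$ onwards. From iteration $k+1$ onwards, its score for $i$ is at least $g(\mu-2\epsilon)h>(1+\gamma)h$, so it also keeps $i$.

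Consequently, one block passes $i$ to its whole cell within $2g-1$ iterations. One further iteration passes it to an end block of the next cell. Node $l$ therefore keeps $i$ in all iterations $k\ge2g(q+3)$, and $2g(q+3)\le d\log_2L$. A union bound over the $s=N^{o(1)}$ true indices completes the proof. ∎

## III. Discussion

### A. Network size and information exchange

**Corollary 1:** Fix $\mu<1$ and $\beta<(1-\mu)^2$. On every network of degree $d$, for all $l$ and $k$,
$$\Pr\{\hat{\mathcal T}_{l,k}=\mathcal T\}\le\min\{L,(d+1)^k\}\,N^{-\beta}.$$

*Proof:* By (2), keeping the weakest index at iteration $k$ requires a source within distance $k$. Apply (4). ∎

Any constant success probability thus needs $L\ge N^{(1-\mu)^2-o(1)}$ as $\nu\to0$, and $k=\Omega(\log N)$. Theorem 2 meets both bounds at once, with $\alpha$ arbitrarily close to $(1-\mu)^2$.

### B. Influence of the topology

**Corollary 2:** Fix $0<\rho<1$ and let $L\ge1/\rho$. Suppose that in a network of degree $d$, every set of $n\le\rho L$ nodes spans at most $3n/2$ links. Then $\frac1L\sum_lp_l\le N^{-c}$ for every fixed $\mu<1$ and all weights.

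*Proof:* By (5), every ordinary informed node has at least two earlier neighbors. The first $n\le\rho L$ informed nodes therefore satisfy $2(n-|\mathcal E|)\le3n/2$. Hence $\min\{|\mathcal I|,\lfloor\rho L\rfloor\}\le4|\mathcal E|$, which gives $|\mathcal I|\le8|\mathcal E|/\rho$. Take expectations. ∎

For some $\rho=\rho(d)>0$, a uniformly random $d$-regular graph satisfies this hypothesis with probability tending to one as $L\to\infty$ [16, Sec. 4.6]. On such a graph, no weights lower the threshold. This includes weights chosen by the fastest-mixing rule used in [1].

Theorem 1(a) also excludes a natural design for even $d$. Take a ring of blocks of $d/2$ nodes, with adjacent blocks completely linked. If every sent value of the weakest index were exactly $\mu\tau$, one block would pass it around the whole ring for any $\mu>2/d$. For $2/d<\mu<2/(d-2)$, rare weak blocks stop this spread, and no other wiring of polynomial size avoids the failure.

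### C. Comparison with sharing raw data

Consider any estimator that sees all the data of $n$ nodes. Fix $s-1$ entries of the signal, and place the last entry $\mu\tau$ uniformly among the other positions. The mutual information between this position and the data is at most $n\mu^2\tau^2/(2\sigma^2)=n\mu^2\ln N$. By Fano's inequality, the success probability is at most $n\mu^2+o(1)$.

A node that collects the raw data of its $d$ neighbors can therefore gain at most a factor $d+1$ in signal-to-noise ratio. For $d\ge9$, NGP on the network of Theorem 2 gains more, although each message has at most $2s$ non-zero entries.

## IV. Conclusion

For sufficiently incoherent measurements, Gaussian noise and $s=N^{o(1)}$, the best cooperation gain of NGP over doubly stochastic networks of polynomial size and degree $d\ge5$ is $\lfloor(d-1)/2\rfloor^2$. For odd $d$, larger networks do not improve the threshold for the average node. For even $d$ and unrestricted size, our results place that threshold between $2/d$ and $2/(d-2)$, and we leave its value open. We also leave open the extension to polynomial sparsity and to matrices that satisfy only a constant RIP bound.
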